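# A Hautus test for polynomial systems and the regulation of nonlinear flow networks from a single node

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers lossless flow networks whose flows are induced by potential differences, so that damping is available only at the actuated nodes. For nonlinear networks, global optimal regulation is known when these nodes form a zero forcing set, which can require all nodes but one. We show that one arbitrarily placed input suffices on every connected simple graph, for almost all storage and line constants and all attainable demands and setpoints. The flow laws must be strictly increasing, locally Lipschitz and piecewise algebraic with a common exponent (*e.g.* polynomials or splines of one degree), and so must the storage laws. The proof rests on a nonlinear Hautus test. For polynomial systems with a linear output, the test is exact: the kernel of the output contains no complex eigenvector of the leading part if and only if, whatever the lower order terms, only equilibria produce a constant output. For arbitrary smooth flow laws with positive derivative, one input suffices after a generic perturbation of the smooth storage laws.

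*Keywords:* Control of networks, Observability, Passivity, Zero forcing, Polynomial systems.

## 1 Introduction

Networks with storage at the nodes and inertia on the edges describe direct current grids, hydraulic systems and mass–spring structures. If such a network is lossless, a passivity-based controller removes energy only at the nodes where it acts. Convergence then depends on one question: can the network keep oscillating while the actuated nodes stay at rest?

For linear networks an eigenvector test gives the answer (Hautus, 1969; van der Schaft and Maschke, 2013). The actuator sets that work for all parameter values are described by a coloring condition (Koerts et al., 2017).

For nonlinear networks, Trip, Scholten and De Persis (2017, Theorem 3) prove global optimal regulation when the actuated nodes form a zero forcing set. This takes $n-1$ inputs on a complete graph with $n$ nodes, and $n-2$ on a star. They also note that the linear observability argument yields no evident nonlinear criterion. The same zero forcing hypothesis appears in the theory of heat conduction (Cuneo et al., 2018, Condition C1).

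Cuneo and Eckmann (2014) give Lie bracket conditions for polynomial networks on more general graphs. These concern motions that a varying input can excite, whereas the present question concerns a constant input. Linearization does not settle it either, since nonlinear frequencies shift with the amplitude and resonances can occur far from the equilibrium.

### 1.1 Main contributions

(i) We extend the Hautus test to polynomial systems with a linear output (Theorem 1). A condition on the complex eigenvectors of the leading part is necessary and sufficient for the following property: whatever the lower order terms, the output determines the state up to finitely many possibilities.

(ii) We derive a corresponding sufficient test for flow networks whose flow laws are piecewise algebraic with one exponent, and whose storage laws are piecewise algebraic with a possibly different one (Theorem 2). It involves neither the demand nor the setpoint.

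(iii) Our main result (Theorem 3) is that, for fixed monotone laws of this kind on a connected simple graph, almost all storage and line constants pass the test at every node. The controller of Trip et al. (2017) then achieves global optimal regulation from any nonempty set of actuated nodes. The class includes saturating laws, so flow constraints can be retained.

(iv) For smooth flow laws with positive derivative, we obtain the same conclusion for all constants, after a generic polynomial perturbation of the smooth storage laws (Theorem 4). This part adapts a standard transversality method (Gauthier and Kupka, 2001; Joly, 2012).

The geometric idea behind (i)–(iii) is classical: an algebraic variety invariant under a foliation by curves of projective space contains a singular point (Jouanolou, 1979; see also Coutinho and Pereira, 2006). We need a weighted version for multivalued vector fields, and prove it by the curvature argument of Bott (1970). Kruff et al. (2019) use stationary points at infinity to study invariant surfaces. To our knowledge, the consequences for observability and regulation are new.

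### 1.2 Outline

Section 2 describes the networks, and Section 3 reduces optimal regulation to an observability property. Section 4 develops the Hautus test, and Section 5 proves the main result. General smooth laws are treated in Section 6. Sections 7 and 8 contain case studies and conclusions.

### 1.3 Notation

The vector of ones is $\mathbb 1$. Images and kernels are complex when applied to complex vectors. "Almost all" and "null" refer to Lebesgue measure. The Zariski closure of a subset of $\mathbb C^N$ is the set of points satisfying all polynomial equations that hold on that subset. The letters $c,c'$ denote positive constants that may change from line to line.

## 2 Flow networks

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $n\ge2$ nodes, $m$ edges and incidence matrix $B$. The actuated nodes form the set $\mathcal V_e$, and $E$ consists of the corresponding columns of the identity matrix. We study the model of Trip et al. (2017, Subsection 6.2),

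$$
\begin{aligned}
T_x\dot x&=-B\lambda+Eu-d, & y&=h(x),\\
T_\mu\dot\mu&=B^T(y-\overline y), & \lambda&=f(\mu).
\end{aligned}\tag{1}
$$

Here $x$ is the storage, $\lambda$ the flow, $d$ an unknown constant demand and $\overline y$ the setpoint. The positive diagonal matrices $T_x,T_\mu$ contain the storage and line constants. The maps $h$ and $f$ act componentwise.

**Assumption 1 (Topology).** The graph is connected and has no loops or parallel edges, and $\mathcal V_e\neq\emptyset$.

**Assumption 2 (Monotone laws).** All $f_k,h_i:\mathbb R\to\mathbb R$ are locally Lipschitz and strictly increasing.

**Definition 1 (Piecewise algebraic laws).** Let $\alpha>0$ be rational. A real polynomial has *exponent* $\alpha$ if it has the form

$$
P(s,v)=\sum_{i+\alpha j\le\alpha M}p_{ij}s^iv^j,\qquad p_{0,M}\ne0,\quad p_{\alpha M,0}\ne0,
$$

where $M$ and $\alpha M$ are positive integers. Its *leading part* $P^\infty$ collects the terms with $i+\alpha j=\alpha M$.

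A function $\varphi:\mathbb R\to\mathbb R$ is *piecewise algebraic of exponent* $\alpha$ if a locally finite set of breakpoints divides $\mathbb R$ into open intervals, on each of which $\varphi$ is analytic and satisfies $P(s,\varphi(s))=0$ for some such $P$. We fix one $P$ for each piece. The *asymptotic curve* $\Gamma(\varphi)\subset\mathbb C^2$ is the union of the zero sets of their leading parts.

Examples are polynomials of degree $\alpha$, splines whose pieces all have degree exactly $\alpha$, and $\operatorname{sgn}(s)|s|^\alpha$. The inverse of an increasing cubic has exponent $1/3$.

**Assumption 3 (Common exponents).** All $f_k$ are piecewise algebraic of exponent $\alpha$, and all $h_i$ are piecewise algebraic of exponent $\beta$.

Let $\mathbb F$ be the countable field generated by the coefficients of all the leading parts. The following facts are immediate from Definition 1 and the usual bound on the roots of a polynomial.

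* (P1) Complex solutions of $P(s,v)=0$ satisfy $|v|\le c(1+|s|)^\alpha$.
* (P2) If $(s,v)\in\Gamma(\varphi)$, then $(e^\tau s,e^{\alpha\tau}v)\in\Gamma(\varphi)$ for all $\tau\in\mathbb C$.
* (P3) If $(s,v)\in\Gamma(\varphi)$, then $s=0$ if and only if $v=0$. Moreover, $v$ is algebraic over $\mathbb F(s)$, and $s$ is algebraic over $\mathbb F(v)$.

## 3 Optimal regulation with few inputs

Let $Q$ be positive diagonal, and let $\overline u$ minimize $\frac12u^TQu+r^Tu$ subject to $\mathbb 1^Tu=\mathbb 1^Td$. Then $Q\overline u+r\in\operatorname{im}(\mathbb 1)$. We use the distributed controller of Trip et al. (2017) without modification:

$$
\begin{aligned}
T_\theta\dot\theta&=-E^T(y-\overline y)-(u-\phi),\qquad u=g(\theta),\\
T_\phi\dot\phi&=u-\phi-QL(Q\phi+r).
\end{aligned}\tag{2}
$$

**Assumption 4 (Controller and attainability).** The matrices $T_\theta,T_\phi$ are positive diagonal, and the $g_i$ are locally Lipschitz and strictly increasing. The matrix $L$ is the Laplacian of a balanced, strongly connected graph on $\mathcal V_e$, with $L=0$ for a single input. There exist $\overline x,\overline\mu,\overline\theta$ such that

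$$
h(\overline x)=\overline y,\qquad Bf(\overline\mu)=E\overline u-d,\qquad g(\overline\theta)=\overline u.
$$

Inputs and flows never leave the ranges of $g$ and $f$, which is how transient constraints are imposed. It remains to establish convergence.

**Objective 1 (Global optimal regulation).** Every solution to (1), (2) converges to an equilibrium at which $y=\overline y$ and $u=\overline u$.

**Definition 2 (Steady state observability).** Network (1) is *steady state observable* from $\mathcal V_e$ if, for all constant $u,d,\overline y$, every solution on an open interval with constant $E^Tx$ is constant.

The next lemma isolates the passivity argument of Trip et al. (2017).

**Lemma 1 (Reduction to observability).** *Let Assumptions 1, 2 and 4 hold. If (1) is steady state observable from $\mathcal V_e$, then Objective 1 is achieved.*

**Proof.** By strict monotonicity, the function

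$$
\begin{aligned}
V={}&\sum_iT_{x_i}\int_{\overline x_i}^{x_i}(h_i(s)-\overline y_i)\,ds+\sum_kT_{\mu_k}\int_{\overline\mu_k}^{\mu_k}(f_k(s)-f_k(\overline\mu_k))\,ds\\
&+\sum_{i\in\mathcal V_e}T_{\theta_i}\int_{\overline\theta_i}^{\theta_i}(g_i(s)-\overline u_i)\,ds+\tfrac12(\phi-\overline u)^TT_\phi(\phi-\overline u)
\end{aligned}
$$

is positive definite about $(\overline x,\overline\mu,\overline\theta,\overline u)$ and radially unbounded. It satisfies

$$
\dot V=-|u-\phi|^2-(\phi-\overline u)^TQLQ(\phi-\overline u)\le0,
$$

since $L+L^T$ is the Laplacian of a connected undirected graph. Hence solutions are bounded, and on their limit sets $u=\phi$ and $Q(\phi-\overline u)\in\operatorname{im}(\mathbb 1)$.

Along a solution within such a limit set, (2) gives $\dot\phi=0$. Thus $u$ and $\theta$ are constant and $E^T(y-\overline y)=0$. By steady state observability, $x$ and $\mu$ are constant. Then $B^T(y-\overline y)=0$, and connectedness gives $y=\overline y$. Summing the node equations gives $\mathbb 1^T(u-\overline u)=0$, which together with $Q(u-\overline u)\in\operatorname{im}(\mathbb 1)$ implies $u=\overline u$.

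Every limit point is therefore an equilibrium of the required kind. Center $V$ at one of these points. Then $V$ is nonincreasing and tends to zero along a sequence of times, so the solution converges to that point. ∎

## 4 A nonlinear Hautus test

A solution that is hidden from the output may be small, and may be known only on a short interval. Its Zariski closure is nevertheless unbounded and satisfies the same algebraic constraints. We show that this closure contains an eigenvector at infinity.

### 4.1 Eigenvectors at infinity

Fix positive integers $w_1,\dots,w_N$ and an integer $\rho$. For $z\in\mathbb C^N$, write $\|z\|=\max_j|z_j|^{1/w_j}$.

**Lemma 2 (Eigenvectors at infinity).** *Let $t\mapsto(z(t),v(t))\in\mathbb C^N\times\mathbb C^{N'}$ be analytic on an open interval, and let $Y$ be the Zariski closure of its image. Suppose that*

1. *$z$ is not constant, and $\dot z=F(z,v)$ for a polynomial map $F$;*
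2. *each function $v_l$ is algebraic over the field generated by $\mathbb C$ and the functions $z_1,\dots,z_N$;*
3. *$|F_j|\le c\|z\|^{w_j+\rho}$ at all points of $Y$ with $\|z\|\ge1$.*

*Then there exist $\hat z\ne0$, $\omega\in\mathbb C$ and a sequence in $Y$ along which $\|z\|\to\infty$ and, for all $j$,*

$$
\frac{z_j}{\|z\|^{w_j}}\to\hat z_j,\qquad\frac{F_j}{\|z\|^{w_j+\rho}}\to\omega w_j\hat z_j.\tag{3}
$$

**Proof.** Suppose that no such sequence exists.

*Step 1: Compactification.* Analytic functions on an interval form an integral domain. Hence $Y$ is irreducible, and its dimension $\kappa$ is at least one. Differentiation in time preserves the function field of $Y$: for $z_j$ this is hypothesis 1, and for $v_l$ it follows by differentiating a minimal polynomial. It therefore defines a nonzero rational vector field $\delta$ on $Y$ with $\delta z_j=F_j$.

Put $W=w_1\cdots w_N$ and $e_j=W/w_j$, and define

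$$
\Pi=[1:z_1^{e_1}:\dots:z_N^{e_N}],\qquad D_{ij}=w_iz_iF_j-w_jz_jF_i,\qquad \Delta_{ij}=\frac{D_{ij}^{\,w_i}}{z_i^{\,w_i+w_j+\rho}},
$$

the last for those $i$ with $z_i\not\equiv0$. We use resolution of singularities (Hironaka, 1964) in the following form: an irreducible complex variety with finitely many rational maps into projective spaces is birational to a smooth projective variety on which all these maps are holomorphic.

Let $X$ be such a model of $Y$ for $\Pi$ and the maps $\Delta_{ij}$, viewed as maps into $\mathbb P^1$. Let $X^0$ be a dense Zariski open set, common to $X$ and $Y$, on which $\delta$ is holomorphic and nowhere zero.

*Step 2: Local one-forms.* We claim that every $\xi\in X$ has a neighborhood carrying a function $\Lambda\in\{1,z_1^{e_1},\dots,z_N^{e_N}\}$ and a holomorphic one-form $\eta$ such that

$$
\frac1\Lambda\ \text{ and all }\ \frac{z_j^{e_j}}\Lambda\ \text{ are holomorphic},\qquad\eta(\delta)=\frac{\delta\Lambda}\Lambda.\tag{4}
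$$

If the first homogeneous coordinate of $\Pi(\xi)$ is nonzero, take $\Lambda=1$ and $\eta=0$. Otherwise take $\Lambda=z_i^{e_i}$, corresponding to a nonzero coordinate of $\Pi(\xi)$. As points of $X^0$ approach $\xi$, we then have $\|z\|\to\infty$ and $c\|z\|^{w_i}\le|z_i|\le\|z\|^{w_i}$.

Suppose that $\Delta_{ij}(\xi)=0$ for all $j$. Choose a sequence in $X^0$ tending to $\xi$, along which the bounded quotients in (3) converge to limits $\hat z_j$ and $\hat F_j$. Then $\hat z_i\ne0$ and $w_i\hat z_i\hat F_j=w_j\hat z_j\hat F_i$. This gives (3) with $\omega=\hat F_i/(w_i\hat z_i)$, which we excluded.

Hence, for some $j$, we have $|D_{ij}|\ge c\|z\|^{w_i+w_j+\rho}$ near $\xi$ in $X^0$. In particular $z_j\not\equiv0$. Put

$$
U=\frac{z_j^{e_j}}\Lambda,\qquad\gamma=\frac{w_jz_jF_i}{D_{ij}}.
$$

Hypothesis 3 gives

$$
|\gamma|\le c'\frac{|z_j|}{\|z\|^{w_j}}\le c'|U|^{1/e_j}.
$$

By Riemann's extension theorem, $\gamma$ is holomorphic near $\xi$, and it vanishes wherever $U$ does. Every irreducible factor of the germ of $U$ at $\xi$ thus divides $\gamma$. Consequently $\eta=\gamma\,dU/U$ is holomorphic near $\xi$. Finally,

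$$
\frac{\delta U}U=\frac{WD_{ij}}{w_iw_jz_iz_j},\qquad\text{so}\qquad\eta(\delta)=\frac{WF_i}{w_iz_i}=\frac{\delta\Lambda}\Lambda .
$$

This proves (4).

*Step 3: Curvature.* Cover $X$ by finitely many such neighborhoods, with data $\Lambda_a,\eta_a$ and a subordinate smooth partition of unity $\chi_a$. On $X^0$ let

$$
\psi=\log\Big(1+\sum_j|z_j|^{2e_j}\Big).
$$

By (4), $\psi_a=\psi-\log|\Lambda_a|^2$ is smooth on the $a$-th neighborhood. The forms $\bar\partial\partial\psi_a$ define a global closed form $\Omega$, which is a nonzero constant multiple of the pullback by $\Pi$ of the Fubini–Study form. By hypothesis 2, $\Pi$ has rank $\kappa$ on a dense open set. Positivity of the Fubini–Study form therefore gives $\int_X\Omega^\kappa\ne0$.

Now consider the smooth $(1,0)$-form

$$
\vartheta=\sum_a\chi_a(\partial\psi_a+\eta_a)
$$

on $X$. By (4), $(\partial\psi-\vartheta)(\delta)=0$ on $X^0$. Since $\delta$ is holomorphic there, applying $\bar\partial$ shows that the contraction of $\Omega-\bar\partial\vartheta$ with $\delta$ vanishes. The same holds for its $\kappa$-th power. This power has top degree and $\delta\neq0$, so $(\Omega-\bar\partial\vartheta)^\kappa=0$ on $X^0$, and by continuity on $X$.

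Expanding the power gives $\Omega^\kappa=\bar\partial\Xi$ for a smooth form $\Xi$ of type $(\kappa,\kappa-1)$. For this type $\bar\partial\Xi=d\Xi$. Stokes' theorem yields $\int_X\Omega^\kappa=0$, a contradiction. ∎

### 4.2 Polynomial systems

Let $F:\mathbb R^N\to\mathbb R^N$ be a homogeneous polynomial map of degree $\nu\ge2$, and let $C$ be a real matrix. Consider

$$
\dot z=F(z)+G(z),\qquad\text{with output }Cz,\tag{5}
$$

where $G$ is a real polynomial map of degree less than $\nu$. An *eigenvector* of $F$ is a vector $v\in\mathbb C^N\setminus\{0\}$ with $F(v)=\omega v$ for some $\omega\in\mathbb C$, possibly zero.

**Theorem 1 (Hautus test for polynomial systems).** *The following are equivalent.*

*(a) No eigenvector of $F$ lies in $\ker(C)$.*

*(b) For every $G$, each output function on an open interval is generated by at most finitely many solutions to (5).*

*(c) For every $G$, each real solution to (5) on an open interval with constant output is constant.*

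**Proof.** (a)⇒(b). Let $H_j(z)$ be the $j$-th Lie derivative of $Cz$ along $F$. It is homogeneous of degree $\nu_j=1+j(\nu-1)$.

Suppose that all $H_j$, $j\ge0$, vanish at some complex $z_0\ne0$. The solution to $\dot z=F(z)$ through $z_0$ is analytic and satisfies $Cz\equiv0$. It is not constant, since $F(z_0)\ne0$ by (a). Its Zariski closure lies in $\ker(C)$. Lemma 2, with $N'=0$, $w_j=1$ and $\rho=\nu-1$, then gives an eigenvector in $\ker(C)$, contradicting (a).

By Hilbert's basis theorem, finitely many maps $H_0,\dots,H_J$ therefore have the origin as their only common complex zero. Homogeneity gives

$$
\max_{j\le J}\frac{|H_j(z)|}{|z|^{\nu_j}}\ge c\qquad\text{for all }z\in\mathbb C^N\setminus\{0\}.
$$

The $j$-th Lie derivative of $Cz$ along $F+G$ differs from $H_j$ by terms of degree less than $\nu_j$. Prescribing these derivatives for $j\le J$ thus defines a bounded complex algebraic set, and such a set is finite. This proves (b).

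(b)⇒(c). Small time shifts of a nonconstant solution with constant output give infinitely many solutions with the same output on a subinterval.

(c)⇒(a). Let $v\in\ker(C)$ be an eigenvector. We construct a $G$ that violates (c).

If $v$ is a multiple of a real vector, take $v$ real and $G\equiv v$. Then $z=sv$, with $\dot s=\omega s^\nu+1$ and $s(0)=0$, is a nonconstant solution with zero output.

Otherwise $\operatorname{Re}v$ and $\operatorname{Im}v$ span a real plane in $\ker(C)$. Choose real linear coordinates $(s_1,s_2,z')$ in which this plane is $z'=0$ and $v=(1,-\mathrm i,0)$. Put $q=s_1+\mathrm is_2$. Both $v$ and its conjugate are eigenvectors, so on the plane the $q$ and $z'$ components of $F$ have the form

$$
F_q=aq^\nu+q\bar q\,A_0(q,\bar q),\qquad F_{z'}=q\bar q\,A(q,\bar q).
$$

Here $a\in\mathbb C$, the polynomials $A_0,A$ are homogeneous of degree $\nu-2$, and $A$ is real valued. For $K>2|a|$, define $G$ by

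$$
G_q=-A_0-\bar a\,\bar q^{\,\nu-2}+\mathrm iKq,\qquad G_{z'}=-A.
$$

Its degree is less than $\nu$. On the circle $|q|=1$, $z'=0$, system (5) reads

$$
\dot z'=0,\qquad\dot q=\mathrm iq\big(K+2\operatorname{Im}(aq^{\nu-1})\big).
$$

This circle is a periodic orbit with zero output. ∎

**Remark 1 (Complex eigenvectors).** For $\nu=1$, condition (a) is the classical Hautus test. The last construction shows that nonreal eigenvectors cannot be ignored in higher degree either. Each one in $\ker(C)$ produces a real hidden oscillation for suitable lower order terms.

### 4.3 Flow networks with algebraic laws

For network (1), the following objects take the place of eigenvectors.

**Definition 3 (Asymptotic mode).** An *asymptotic mode* is a tuple of complex vectors $(x,y,\mu,\lambda)$ with $(x,\mu)\ne0$ such that

$$
(x_i,y_i)\in\Gamma(h_i),\qquad(\mu_k,\lambda_k)\in\Gamma(f_k),\qquad T_\mu\mu\in\operatorname{im}(B^T),\tag{6}
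$$

for all $i,k$, and such that, for some $\omega\in\mathbb C$,

$$
(\alpha+1)\,\omega\,T_xx=-B\lambda,\qquad(\beta+1)\,\omega\,T_\mu\mu=B^Ty.\tag{7}
$$

**Theorem 2 (Hautus test for flow networks).** *Let Assumptions 1–3 hold. If no asymptotic mode satisfies $E^Ty=0$, then (1) is steady state observable from $\mathcal V_e$. In that case Objective 1 is achieved whenever Assumption 4 holds.*

**Proof.** Suppose that, for some constant $u,d,\overline y$, a nonconstant solution has constant $E^Tx$. Restrict it to an interval on which $(\dot x,\dot\mu)$ never vanishes.

Consider the coordinates of $(x,\mu)$ in turn. If a coordinate is not constant on the current interval, it takes a value that is not a breakpoint of its law. We then shrink the interval so that it stays within one piece. Afterwards each coordinate is constant or confined to one piece. The latter coordinates solve an analytic differential equation, so $(x,\mu,y,\lambda)$ is analytic.

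Let $Y$ be the Zariski closure of this arc. The following relations hold on the arc, and hence on $Y$:

* each pair $(x_i,y_i)$ and $(\mu_k,\lambda_k)$ is constant or satisfies the polynomial equation of its piece;
* $E^Ty$ is constant;
* $T_\mu\mu$ lies in a fixed translate of $\operatorname{im}(B^T)$.

Choose an integer $\ell\ge1$ for which

$$
w_x=\ell(\alpha+1),\qquad w_\mu=\ell(\beta+1),\qquad\rho=\ell(\alpha\beta-1)
$$

are integers. Then $w_x+\rho=\alpha w_\mu>0$ and $w_\mu+\rho=\beta w_x>0$. Put $z=(x,\mu)$ and $v=(y,\lambda)$, and give weight $w_x$ to each $x_i$ and weight $w_\mu$ to each $\mu_k$. By (P1), points of $Y$ with $R=\|z\|\ge1$ satisfy

$$
|\lambda|\le cR^{\alpha w_\mu},\qquad|y|\le cR^{\beta w_x}.
$$

The hypotheses of Lemma 2 therefore hold, with $F$ given by (1). Along a subsequence of the sequence it provides,

$$
\big(R^{-w_x}x,\ R^{-\beta w_x}y,\ R^{-w_\mu}\mu,\ R^{-\alpha w_\mu}\lambda\big)\to(\hat x,\hat y,\hat\mu,\hat\lambda),\qquad(\hat x,\hat\mu)\ne0.
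$$

Constants and lower order terms disappear in this limit. The three relations above thus give (6) and $E^T\hat y=0$, while (3) becomes

$$
-T_x^{-1}B\hat\lambda=\omega w_x\hat x,\qquad T_\mu^{-1}B^T\hat y=\omega w_\mu\hat\mu.
$$

This is (7) with $\ell\omega$ in place of $\omega$. We have found an asymptotic mode with $E^T\hat y=0$, a contradiction. The last assertion follows from Lemma 1. ∎

**Remark 2 (The linear case).** For $f(\mu)=\mu$ and $h(x)=x$, the test says that no eigenvector of $T_x^{-1}BT_\mu^{-1}B^T$ lies in $\ker(E^T)$. This is the linear observability condition in Trip et al. (2017, Subsection 6.2).

## 5 Stability analysis

We now show that, for generic constants, every asymptotic mode is visible at every node.

**Lemma 3 (Generic modes vanish nowhere).** *Let Assumptions 1 and 3 hold, and allow the diagonal entries of $T_x,T_\mu$ to be nonzero complex numbers. If an asymptotic mode has $y_i=0$ for some $i$, then these $n+m$ entries are algebraically dependent over $\mathbb F$.*

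**Proof.** *Case 1: $y\ne0$.* The set $\mathcal W=\{i:y_i\ne0\}$ is a nonempty proper subset of $\mathcal V$. Some edge $l$ therefore joins a node $j\in\mathcal W$ to a node $b\notin\mathcal W$. By (7) and (P3), $\omega$, $\mu_l$ and $\lambda_l$ are nonzero.

Since $x_b=0$, equation (7) also gives

$$
(B\lambda)_b=0.\tag{8}
$$

Hence a second edge at $b$ carries a nonzero flow. By (P3) and (7), its other end $j'$ belongs to $\mathcal W$. There are no parallel edges, so $j'\ne j$.

Using (P2), rescale all node pairs with one value of $\tau$ and all edge pairs with another, so that

$$
y_{j'}=1,\qquad T_\mu\mu=B^Ty,\qquad\sigma T_xx=-B\lambda
$$

for some $\sigma\ne0$. Let $\mathbb K$ be the algebraic closure in $\mathbb C$ of the field generated over $\mathbb F$ by $\sigma$, the entries of $T_\mu$, and the $y_i$ with $i\in\mathcal W\setminus\{j,j'\}$. Its transcendence degree over $\mathbb F$ is at most $m+|\mathcal W|-1$.

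No edge $k\ne l$ at $b$ is incident with $j$. For these edges $\mu_k\in\mathbb K$, and so $\lambda_k\in\mathbb K$ by (P3). Equation (8) gives $\lambda_l\in\mathbb K$, whence $\mu_l\in\mathbb K$ and $y_j\in\mathbb K$. All entries of $y$, and then of $x,\mu,\lambda$, thus belong to $\mathbb K$. It follows that

$$
T_{x_i}=-\frac{(B\lambda)_i}{\sigma x_i}\in\mathbb K\qquad\text{for all }i\in\mathcal W.
$$

So $\mathbb K$ contains $m+|\mathcal W|$ of the constants, which must be algebraically dependent.

*Case 2: $y=0$.* Now $x=0$, $B\lambda=0$ and $\mu\ne0$. By (P3), $\mu$ and $\lambda$ have the same support $\mathcal S$. Rescale the edge pairs so that one entry of $\lambda$ equals one.

Let $\mathcal C$ and $\mathcal D$ be the subspaces of $\ker(B)$ and $\operatorname{im}(B^T)$, respectively, of vectors supported in $\mathcal S$. They have rational bases that are orthogonal to each other, so $\dim\mathcal C+\dim\mathcal D\le|\mathcal S|$.

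We have $\lambda\in\mathcal C$ and $T_\mu\mu\in\mathcal D$. Because of the normalization, the entries of these two vectors generate a field of transcendence degree at most $|\mathcal S|-1$ over $\mathbb F$. By (P3), its algebraic closure contains every $\mu_k$. It therefore contains the $|\mathcal S|$ constants $T_{\mu_k}=(T_\mu\mu)_k/\mu_k$ with $k\in\mathcal S$, which must be algebraically dependent. ∎

**Theorem 3 (Regulation from a single node).** *Fix a graph and laws satisfying Assumptions 1–3. There is a null set $\mathcal N\subset\mathbb R_{>0}^{n+m}$, depending only on the graph, the exponents and the asymptotic curves, with the following property.*

*If $(T_x,T_\mu)\notin\mathcal N$, then (1) is steady state observable from each individual node. Consequently, for every nonempty $\mathcal V_e$ and all demands, setpoints, costs and controllers satisfying Assumption 4, every solution to (1), (2) converges to an equilibrium with $y=\overline y$ and $u=\overline u$.*

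*If the laws have finitely many pieces, then $\mathcal N$ lies in the zero set of a nonzero polynomial.*

**Proof.** Let $\mathcal N_{\mathbb C}$ be the set of nonzero complex constants for which some asymptotic mode has a vanishing $y_i$. Let $\mathcal N$ be its intersection with $\mathbb R^{n+m}_{>0}$. By Lemma 3, both sets are covered by the zero sets of the countably many nonzero polynomials over $\mathbb F$. They are therefore null in $\mathbb C^{n+m}$ and $\mathbb R^{n+m}$, respectively. Outside $\mathcal N$, Theorem 2 applies to every nonempty $\mathcal V_e$.

With finitely many pieces, $\mathcal N_{\mathbb C}$ is a projection of a constructible set, and is constructible by Chevalley's theorem. A Zariski dense constructible subset of $\mathbb C^{n+m}$ contains a nonempty Zariski open set and cannot be null. Hence a nonzero polynomial vanishes on $\mathcal N_{\mathbb C}$. ∎

**Remark 3 (Uniformity).** The laws are not perturbed in Theorem 3, and one exceptional set serves all operating points. This includes operating points at which the linearized network is unobservable, as Subsection 7.1 shows.

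## 6 General smooth laws

Laws such as $f_k=\tanh$ do not satisfy Assumption 3. One input still suffices for them if the storage laws are generic, and then no condition on $T_x,T_\mu$ is needed.

**Theorem 4 (Generic storage laws).** *Let Assumption 1 hold, let all $f_k$ and $h_i^0$ be $C^\infty$ with $f_k'>0$, and put $J=4n+2m+1$. For almost all real polynomials $\pi_1,\dots,\pi_n$ of degree at most $J$, network (1) with $h_i=h_i^0+\pi_i$ is steady state observable from each individual node, for all $T_x,T_\mu$. If these $h_i$ are strictly increasing, Objective 1 is achieved whenever Assumption 4 holds.*

**Proof.** Consider a nonconstant solution with constant input, along which some storage level is constant. Shrink the interval so that $(\dot x,\dot\mu)$ never vanishes and each $\dot x_i$ is either identically zero or nowhere zero.

Suppose that $\dot x\equiv0$, and write $f'(\mu)=\operatorname{diag}(f_k'(\mu_k))$. Then $Bf'(\mu)\dot\mu=0$, so

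$$
\dot\mu^TT_\mu f'(\mu)\dot\mu=(y-\overline y)^TBf'(\mu)\dot\mu=0.
$$

This forces $\dot\mu=0$, a contradiction. By connectedness, some edge $k$ thus joins nodes $i,j$ with $\dot x_i\equiv0$ and $\dot x_j\ne0$.

For this pair, use (1) to express $G_l=x_i^{(l+2)}$, $0\le l\le J$, as smooth functions of the coefficients of $\pi$ and of the $4n+2m$ variables

$$
(x,\mu,T_x,T_\mu,Eu-d,\overline y).
$$

The values $\zeta_l=h_j^{(l)}(x_j)$, $0\le l\le J$, may replace the coefficients of $\pi_j$ as coordinates. By induction, $x^{(s)}$ involves derivatives of $h$ of order at most $s-2$, and $\mu^{(s)}$ involves those of order at most $s-1$. Differentiating

$$
T_x\ddot x=-Bf'(\mu)T_\mu^{-1}B^T(h(x)-\overline y)
$$

$l$ times therefore gives

$$
\frac{\partial G_l}{\partial\zeta_l}=\frac{f_k'(\mu_k)\,\dot x_j^{\,l}}{T_{x_i}T_{\mu_k}},\qquad\frac{\partial G_l}{\partial\zeta_{l'}}=0\quad\text{for }l'>l.
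$$

On the open set $\dot x_j\ne0$, the equations $G_0=\dots=G_J=0$ thus define a manifold of codimension $J+1>4n+2m$. Its dimension is smaller than that of the coefficient space, so its projection onto that space is null. Taking the union over the finitely many pairs $(i,j)$ proves observability. Lemma 1 gives the last assertion. ∎

Since $J$ is odd, the increasing polynomials contain an open set of coefficients with zero in its closure. Strictly increasing $h_i^0$ can therefore be kept increasing with arbitrarily small generic coefficients.

## 7 Case studies

### 7.1 A direct current network with saturable lines

Consider a star with $m\ge2$ leaves, actuated only at its center. Let $h(x)=x$ be the terminal voltages. Let the current in line $j$, which leads to leaf $j$, be an increasing cubic function $f_j$ of the flux $\mu_j$, with leading coefficient $a_j>0$. Then $\alpha=3$ and $\beta=1$.

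An asymptotic mode vanishing at the center satisfies

$$
4\omega T_{x_j}x_j=-\lambda_j,\qquad2\omega T_{\mu_j}\mu_j=x_j,\qquad\lambda_j=a_j\mu_j^3,\qquad\sum_j\lambda_j=0.
$$

For $\omega=0$ there is only the zero solution. For $\omega\neq0$, choose $s$ with $s^2=-8\omega^2$. The first three equations give

$$
\mu_j=\epsilon_js\sqrt{\frac{T_{x_j}T_{\mu_j}}{a_j}},\qquad\lambda_j=\epsilon_js^3\sigma_j,\qquad\sigma_j=\frac{(T_{x_j}T_{\mu_j})^{3/2}}{\sqrt{a_j}},
$$

with $\epsilon_j\in\{-1,0,1\}$. The test of Theorem 2 thus holds exactly when the sums $\sum_{j\in A}\sigma_j$, for $A\subseteq\{1,\dots,m\}$, are all different.

For example, take $T_x=I$, $T_\mu=I$ and $f_j(\mu_j)=\mu_j+4^{-j}\mu_j^3$, so that $\sigma_j=2^j$. One input then achieves Objective 1, whereas a zero forcing set needs $m-1$ nodes. With no loads at the leaves, the linearization consists of $m$ identical branches and has $m-1$ undamped oscillations. In that case convergence is due to the nonlinear terms.

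The condition is also necessary when $f_j(\mu_j)=a_j\mu_j^3$ and the leaves carry no loads. Suppose that $\sum_j\epsilon_j\sigma_j=0$ with $\epsilon\ne0$. In the formula for $\mu_j$, replace $s$ by a nonzero real solution to $\ddot s=-s^3$. This gives a periodic closed loop solution with the center and the controller at rest. In particular, the exceptional set in Theorem 3 cannot be omitted.

### 7.2 A meshed network with flow constraints

Let $\varphi(0)=0$, and let $\varphi'$ be the piecewise linear interpolant of $2^{-|s|}$ at the integers. Then $\varphi$ is continuously differentiable and strictly increasing, with range $(-\frac32,\frac32)$. Each of its pieces has degree exactly two. The flow laws

$$
f_k=\frac{\lambda_k^++\lambda_k^-}2+\frac{\lambda_k^+-\lambda_k^-}3\,\varphi
$$

therefore have exponent two and enforce $\lambda_k^-<\lambda_k(t)<\lambda_k^+$ at all times.

Take $h(x)=x$, any connected simple graph, and a single producer whose function $g$ has range $(u^-,u^+)$. By Theorem 3, for almost all $T_x,T_\mu$, the storage converges to any prescribed setpoint from any initial state. This holds for every constant demand that can be served strictly within the input and flow limits.

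## 8 Conclusions and future directions

We obtained an exact Hautus test for polynomial systems with unspecified lower order terms, and a sufficient test for flow networks with piecewise algebraic laws of common exponents. For such networks and almost all constants, the zero forcing requirement can be dropped, and one input at any node gives global regulation.

Several questions remain open. Theorem 3 does not cover edges with different exponents, or transcendental laws such as the sine coupling of power networks. It also gives no convergence rate, and a single input may damp a large network very slowly. Relating that rate to the number and placement of the inputs is a natural next step.
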